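# Optimal Estimation of a Negative Conditional Tail Index with Functional Covariate and Moving Endpoint

Claude

*Autonomous unpublished manuscript*

**Abstract** When the response is short-tailed, its right endpoint usually moves with the covariate, and pooling nearby curves blurs the tail. Existing kernel theory assumes that this blur is smaller than the sampling error. We remove the blur instead, by finding the first order at which a fractional derivative of the pooled density vanishes. Under a Hall-type tail condition with negative index $\gamma$ and Hölder conditions at the target curve, the resulting estimator of $\gamma$ attains the minimax rate for every atomless covariate distribution. When the endpoint moves arbitrarily within a vanishing fraction of the tail window, we also determine the optimal asymptotic variance, apart from borderline sizes of the movement. It is $\gamma^2$ times a squared binomial coefficient, with transitions at $\gamma=-1/2,-1/4,-1/6,\dots$. For $\gamma\le-1/4$ it equals the classical variance for a fixed unknown endpoint.

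**Keywords** Conditional tail index, functional covariate, moving endpoint, minimax rate, efficiency bound, fractional derivative

**MR(2010) Subject Classification** 62G32, 62G20, 62C20

## 1 Introduction

Extrapolation to an extreme conditional quantile is governed by the conditional tail index $\gamma(x)$. When the covariate is a curve, this index is estimated from the largest responses whose curves lie in a ball around $x$. If $\gamma(x)<0$, the information sits in a thin window below a finite endpoint, and each curve in the ball has its own endpoint. The pooled tail is therefore blurred by an unknown distribution of endpoints. Shrinking the ball helps little for functional data, where the distance to the nearest observed curve may decrease only logarithmically in the sample size.

Kernel estimators for heavy tails with functional covariate are studied in [6]. Estimators for a real index with finite-dimensional covariate are given in [3, 18], and He, Cheng and Tong [11] extended the Pickands estimators of [3] to functional covariates. Write $k$ for the number of tail observations and $\sigma$ for the movement of the endpoint over the ball, divided by the width of the window. The oscillation condition of [11] requires $\sqrt k\,\sigma\to0$, and a condition of the same kind is used in [18]. All the indices estimated from the spectrometric data in [11] are negative, so this is the case in which the condition matters.

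Without covariates, optimal rates go back to [10]; see also [4]. The classical efficient variance for $\gamma<0$ is $\max\{\gamma^2,(1+\gamma)^2\}$, with its well-known transition at $\gamma=-1/2$ [5, 16, 17]. Frontier estimation with unknown sharpness is treated in [9, 12], and endpoint estimation under additive errors in [8]. The identifiability of the index under a non-additive measurement kernel is discussed in [14]. To our knowledge, neither the optimal rate nor the optimal variance for the index has been published when the endpoint moves.

We obtain the following results for $\gamma(x)<0$.

1. If the tails in the ball are close to power laws, the accuracy $k^{-1/2}$ is attainable as soon as $\sigma\le1/8$. Asymptotic normality needs only $\sigma\to0$ in place of $\sqrt k\,\sigma\to0$.
2. Under a Hall-type condition and Hölder conditions at $x$, we determine the minimax rate, up to constants, for every atomless design. For Lipschitz parameters, Beta-type tails and a Brownian covariate at $x=0$, it is $(\log n)^{-1/2}$. The conditions of [11] allow at best $(\log n)^{-1/4}$.
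3. Let the design be atomless and $\sigma\to0$, with the endpoints otherwise unrestricted. If $\sqrt k\,\sigma^J\to\infty$ and $\sqrt k\,\sigma^{J+1}\to0$ for an integer $J\ge1$, the local minimax variance is
$$\Sigma_J(\gamma)=\gamma^2\prod_{1\le j\le J,\ j<\alpha/2}\Big(\frac{\alpha-j}{j}\Big)^2,\qquad \alpha=-1/\gamma. \tag{1.1}$$
The classical variance is $\Sigma_1$. The product stops at $j<\alpha/2$, so $\Sigma_\infty$ is finite, and it equals $\Sigma_1$ when $\gamma\le-1/4$.

The method combines two older ideas. Mixtures of truncated powers are described by the sign of a fractional derivative [20], and estimating equations can be made free of an unknown mixing distribution, as in functional differencing [1]. The lower bound on the rate combines the perturbation of [10] with the classical fact that exponents add under convolution.

## 2 Main Results

### 2.1 Notation and Assumptions

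We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of $(X,Y)\in\mathcal F\times\mathbb R$, where $\mathcal F$ carries a semi-metric $d$. A model consists of the law $\mu$ of $X$, called the design, and the conditional survival functions $\bar F(y|u)$. All functions of $u$ below are measurable. Fix $x\in\mathcal F$ and put
$$B_h=\{u:d(x,u)\le h\},\qquad \rho(h)=\mu(B_h).$$
We assume that $\rho(h)>0$ for all $h>0$.

Given $X=u$, the response has a finite right endpoint $e(u)$ and tail index $\gamma(u)=-1/\alpha(u)<0$. We write $\alpha=\alpha(x)$ and $\gamma=\gamma(x)$. The conditional quantile with exceedance probability $\varphi$ is $q(\varphi|x)$.

The first assumption concerns one bandwidth $h$ and one window width $w$. It involves two numbers $\sigma\in[0,1]$ and $\eta\ge0$.

**(F1)** For every $u\in B_h$ we have $|e(u)-e(x)|\le\sigma w$, and there is $\tau(u)>0$ such that
$$\Big|\bar F(y|u)-\tau(u)\Big(\frac{e(u)-y}{w}\Big)^{\alpha}\Big|\le\eta\,\tau(u),\qquad e(x)-w\le y\le e(u).$$

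The effective number of tail observations is $k=n\,\mathbb E[\tau(X)\mathbb I\{X\in B_h\}]$, assumed finite. No continuity of $e$ or $\tau$ is required, and $Y$ need not have a density.

For rates of convergence, fix $M\ge2$, $b>0$ and $s,\beta\in(0,1]$.

**(F2)** For every $u\in B_1$ there is $c(u)$ such that $c(u),\alpha(u)\in[1/M,M]$ and
$$\Big|\frac{\bar F(e(u)-v|u)}{c(u)v^{\alpha(u)}}-1\Big|\le Mv^b,\qquad 0<v\le1/M.$$

**(F3)** For every $u\in B_1$, $|e(u)-e(x)|\le Md(x,u)^s$ and $|\alpha(u)-\alpha(x)|\le Md(x,u)^\beta$.

Let $\mathcal P(s,\beta,b)$ be the class of models with design $\mu$ that satisfy (F2) and (F3). Define
$$\epsilon_n(\alpha)=\inf\{\epsilon>0:\ n\rho(\epsilon^\kappa)\epsilon^{2+\alpha/b}\ge1\},\qquad \kappa=\frac1{\min(\beta,sb)}. \tag{2.1}$$
This sequence tends to zero. Finally, $\langle\cdot,\cdot\rangle_a$ and $\|\cdot\|_a$ denote the inner product and norm of $L^2((0,1),av^{a-1}dv)$.

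### 2.2 Estimation

For $\chi\in C_c^\infty(\mathbb R)$ and $a\in\mathbb R$, the Weyl derivative of order $a$ is
$$D^a\chi(v)=\frac{(-1)^l}{\Gamma(l-a)}\int_0^\infty t^{l-a-1}\chi^{(l)}(v+t)\,dt,$$
where $l>a$ is any nonnegative integer; see [15]. It is smooth in $(a,v)$ and vanishes to the right of the support of $\chi$. For integers $j\ge0$, $D^j\chi=(-1)^j\chi^{(j)}$. Put
$$T(a,y;\chi)=\sum_{i:\,X_i\in B_h}D^a\chi\Big(\frac{y-Y_i}{w}\Big),\qquad Y^*=\max\{Y_i:X_i\in B_h\}.$$

Fix a smooth function $\chi_0\ge0$, not identically zero, supported in $[1/2,3/4]$. Our basic estimator is
$$\hat\alpha=\inf\{a\ge0:\ T(a,Y^*;\chi_0)\le0\},\qquad \hat\gamma=-1/\hat\alpha. \tag{2.2}$$
Here and below, an undefined estimator is set to zero.

To see why this works, suppose that the tails are exact powers. The pooled density of $e(x)-Y$ is then a convolution of $v_+^{\alpha-1}$ with the distribution of endpoint displacements. Its derivatives of order $a<\alpha$ are positive. At $a=\alpha$ only the distribution of displacements remains, and this vanishes away from the endpoint, whatever its shape.

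**Choice of $h$ and $w$.** Under (F2) and (F3), let
$$h_j=2^{-j\kappa},\qquad w_j=8M2^{-j/b}.$$
Let $j_0\ge0$ be the first integer with $2w_{j_0}\le1/M$ and $Mw_{j_0}^b\le1/2$. With $Y_j^*$ the largest response in $B_{h_j}$, put
$$N_j=\#\{i:X_i\in B_{h_{j+1}},\ Y_i>Y_j^*-w_j/2\},\qquad \hat\jmath=\min\{j\ge j_0:N_j<4^{j+1}\}.$$
We write $\hat\gamma^{\rm sel}$ for (2.2) computed with $(h_{\hat\jmath},w_{\hat\jmath})$. This rule uses $s,\beta,b$ and $M$, but not $\rho$ or $\gamma$.

**Endpoint and extreme quantiles.** Fix $\xi_0\in C_c^\infty(-1,1)$ equal to one near zero, and let $\xi_1(v)=v\xi_0(v)$. With $N=\#\{i:X_i\in B_h\}$, define
$$\hat e=Y^*-w\frac{T(\hat\alpha,Y^*;\xi_1)}{T(\hat\alpha,Y^*;\xi_0)},\qquad \hat\tau=\frac{T(\hat\alpha,Y^*;\xi_0)}{N\,\Gamma(\hat\alpha+1)},\qquad \hat q(\varphi)=\hat e-w(\varphi/\hat\tau)^{1/\hat\alpha}.$$

**Improving the variance.** Let $\Phi_\infty=C_c^\infty(0,1)$ and, for integers $J\ge1$,
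$$\Phi_J=\{\chi\in C_c^\infty(-1,1):\chi(0)=\chi'(0)=\dots=\chi^{(J)}(0)=0\}.$$
Fix a sequence $\chi_1,\chi_2,\dots$ that is dense in $\Phi_J$ for uniform convergence of all derivatives. For $a>0$ and $L\ge1$, let $\chi_{a,L}=\sum_{l=1}^Lt_l\chi_l$, where the vector $t$ minimizes
$$\Big\|\sum_{l=1}^Lt_lD^a\chi_l-\log\Big\|_a^2+\frac1L\sum_{l=1}^Lt_l^2. \tag{2.3}$$
With $\hat\chi=\chi_{\hat\alpha,L}$ held fixed, take one Newton step:
$$\check\alpha=\hat\alpha-\frac{T(\hat\alpha,\hat e;\hat\chi)}{\partial_aT(\hat\alpha,\hat e;\hat\chi)},\qquad \check\gamma_{J,L}=-1/\check\alpha.$$

### 2.3 Asymptotic Results

The first result holds for every sample size. The movement of the endpoint does not appear in the error bound.

**Theorem 2.1** *Assume* (F1) *with $\sigma\le1/8$ and $\alpha\in[1/M,M]$. Then*
$$\mathbb E\min\{1,|\hat\gamma-\gamma|\}\le C(\eta+k^{-1/2}),$$
*where $C$ depends only on $M$ and $\chi_0$.*

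**Theorem 2.2** *There are $C$ and $n_0$ such that, for $n\ge n_0$ and every model in $\mathcal P(s,\beta,b)$,*
$$\mathbb E\min\{1,|\hat\gamma^{\rm sel}-\gamma|\}\le C\epsilon_n(\alpha).$$
*Here $C$ depends only on $s,\beta,b,M,\chi_0$, and $n_0$ depends in addition on $\rho$.*

**Theorem 2.3** *Let $\alpha_0\in(1/M,M)$. In each of the following cases there is $c>0$ such that, for all large $n$,*
$$\inf_{\tilde\gamma}\ \sup\ \mathbb E\min\{1,|\tilde\gamma-\gamma|\}\ge c\,\epsilon_n(\alpha_0). \tag{2.4}$$
*The infimum is over all estimators. The supremum is over the models in $\mathcal P(s,\beta,b)$ with $|\alpha-\alpha_0|\le\epsilon_n(\alpha_0)$.*

(i) *$sb\ge\beta$ and $\mu$ is arbitrary. The supremum may be restricted to models with $e\equiv0$.*

(ii) *$sb<\beta$ and $\mu$ is atomless. The supremum may be restricted to models with constant index in which either $e\equiv0$, or $\bar F(e(u)-v|u)=v^{\alpha_0}$ for $0\le v\le1$.*

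(iii) *$sb<\beta$, $\mathcal F$ is an infinite-dimensional Hilbert space, and the supremum also runs over all designs with small ball function $\rho$. Then $e$ may in addition be required to be $s$-Hölder on the whole of $\mathcal F$.*

For $|\alpha-\alpha_0|\le\epsilon_n(\alpha_0)$ and large $n$, (2.1) gives $\epsilon_n(\alpha)\le2\epsilon_n(\alpha_0)$. Hence Theorems 2.2 and 2.3 identify the minimax rate. If $sb\ge\beta$, it is the rate available when the endpoint is known. If $sb<\beta$, knowing that the index is constant does not improve it.

The two kinds of model in (ii) belong to $\mathcal P(s',\beta,b)$ for every $s'$ and to $\mathcal P(s,\beta,b')$ for every $b'$, respectively. This gives a limit on data-driven tuning.

**Corollary 2.4** *Let $\mu$ be atomless, $sb<\beta$, $s<s'\le1$ and $b<b'$. Then* (2.4)*, with $\epsilon_n$ computed from $(s,\beta,b)$, remains true when $\mathcal P(s,\beta,b)$ is replaced by $\mathcal P(s',\beta,b)\cup\mathcal P(s,\beta,b')$.*

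When $\rho(h)\asymp h^p$ with $p>0$, this bound exceeds the minimax rate of either class by a power of $n$. No estimator can therefore adapt to both $s$ and $b$.

We turn to limit distributions. The model, $h$ and $w$ may now depend on $n$. We put $\gamma_0=-1/\alpha_0$, and $\Sigma_J$ is defined in (1.1).

**Theorem 2.5** *Assume* (F1) *with $\alpha\to\alpha_0\in(0,\infty)$, $k\to\infty$, $\sqrt k\,\eta\to0$ and $\sigma\to0$.*

(i) *We have*
$$\sqrt k(\hat\gamma-\gamma)\xrightarrow{d}N\Big(0,\ \gamma_0^4\,\frac{\|D^{\alpha_0}\chi_0\|_{\alpha_0}^2}{\langle D^{\alpha_0}\chi_0,\log\rangle_{\alpha_0}^2}\Big).$$

(ii) *Let $J=\infty$, or let $1\le J<\infty$ and $\sqrt k\,\sigma^{J+1}\to0$. For every sufficiently large fixed $L$,*
$$\sqrt k(\check\gamma_{J,L}-\gamma)\xrightarrow{d}N(0,\Sigma_{J,L}),\qquad\text{where}\quad\lim_{L\to\infty}\Sigma_{J,L}=\Sigma_J(\gamma_0).$$

These variances cannot be improved, even when the conditional tails are exact powers.

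**Theorem 2.6** *Let $\mu$ be atomless, $\alpha_0>0$ and $1\le J<\infty$. Let $h,w,\sigma,\tau_n$ be sequences with*
$$\tau_n\to0,\qquad k_n=n\rho(h)\tau_n\to\infty,\qquad\sigma\to0,\qquad\sqrt{k_n}\,\sigma^J\to\infty.$$
*Let $\mathcal Q_n$ consist of the models with design $\mu$ that satisfy* (F1) *with $\eta=0$, $|\alpha-\alpha_0|\le k_n^{-1/4}$ and $|\tau(u)/\tau_n-1|\le k_n^{-1/4}$. Then*
$$\lim_{K\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\gamma}\ \sup_{\mathcal Q_n}\ \mathbb E\min\{K,k_n(\tilde\gamma-\gamma)^2\}\ge\Sigma_J(\gamma_0).$$
*If $\sqrt{k_n}\,\sigma^{J+1}\to0$ or $J\ge\alpha_0/2-1$, equality holds, also with $\limsup$ in place of $\liminf$.*

For extreme quantiles, the largest displacement of the endpoint is replaced by a signed average. Put
$$\bar\tau=\frac{k}{n\rho(h)},\qquad \bar e=\frac nk\,\mathbb E[e(X)\tau(X)\mathbb I\{X\in B_h\}].$$

**Corollary 2.7** *Assume the conditions of Theorem 2.5. Let $\varphi_n/\bar\tau\to0$, and suppose that the extrapolation bias is negligible:*
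$$q(\varphi_n|x)=e(x)-w(\varphi_n/\bar\tau)^{1/\alpha}+o(wk^{-1/2}).$$
*Then*
$$\frac{\sqrt k}{w}\{\hat q(\varphi_n)-q(\varphi_n|x)-(\bar e-e(x))\}\xrightarrow{d}N\Big(0,\frac{\|D^{\alpha_0}\xi\|_{\alpha_0}^2}{\Gamma(\alpha_0+1)^2}\Big),$$
*where $\xi=\xi_1-\chi_0\,\langle D^{\alpha_0}\xi_1,\log\rangle_{\alpha_0}/\langle D^{\alpha_0}\chi_0,\log\rangle_{\alpha_0}$.*

## 3 Examples and Comparison

If $\rho(h)\asymp h^p$, then $\epsilon_n\asymp n^{-1/(2+\alpha/b+p\kappa)}$. If $\log(1/\rho(h))\asymp h^{-p}$, then $\epsilon_n\asymp(\log n)^{-1/(p\kappa)}$. Brownian motion in $L^2[0,1]$ at $x=0$ is of the second type, with $p=2$ [13].

To compare with [11], take $Y=e(X)-W$ with $W$ independent of $X$ and $\mathbb P(W<v)=v^\alpha(1+v^b)$ for small $v$. Let $e$ oscillate by an amount of order $h^s$ on $B_h$. In the notation of [11], and with $w=e(x)-q(\tau_n|x)$,
$$V_n\gtrsim\min(1,h^s/w),\qquad\eta_n\gtrsim w^b,\qquad\delta_n^{-2}\asymp n\rho(h)w^\alpha.$$
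Theorem 2.5 of [11] requires $V_n\vee\eta_n=o(\delta_n)$. This forces $w^b=o(\delta_n)$ and $h^s=o(\delta_n^{1+1/b})$. Their rate $\delta_n$ is thus no better than (2.1) with $\kappa$ replaced by $(1+b)/(sb)$. When $s=\beta$, this number is strictly larger than $\kappa$ for every $b$.

| Design | Limit under the conditions of [11] | Minimax rate |
|---|---|---|
| $\rho(h)\asymp h^p$ | $n^{-1/(2+\alpha+2p)}$ | $n^{-1/(2+\alpha+p)}$ |
| Brownian motion, $x=0$ | $(\log n)^{-1/4}$ | $(\log n)^{-1/2}$ |

Table 1 Rates for Lipschitz parameters and Beta-type tails, $s=\beta=b=1$

A finer analysis of the Pickands estimator would not remove the effect of the blur. Suppose that the tails are exact powers and the displacements are $\pm\sigma w$ with equal weights. A quantile at depth $wt$ below $e(x)$ then moves to depth $w\{t-(\alpha-1)\sigma^2/(2t)+O(\sigma^4)\}$. For $\alpha\ne1$, the classical Pickands ratio therefore has a bias of exact order $\sigma^2$.

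| $\gamma$ | $-1/2$ | $-1/4$ | $-1/5$ | $-1/6$ | $-1/8$ | $-1/10$ |
|---|---|---|---|---|---|---|
| $\Sigma_1$ | 0.25 | 0.56 | 0.64 | 0.69 | 0.77 | 0.81 |
| $\Sigma_2$ | 0.25 | 0.56 | 1.44 | 2.78 | 6.89 | 12.96 |
| $\Sigma_\infty$ | 0.25 | 0.56 | 1.44 | 2.78 | 19.14 | 158.76 |

Table 2 Optimal asymptotic variances computed from (1.1)

Table 2 has a simple explanation. Once $\sqrt k\,\sigma^j\to\infty$, the $j$-th moment of the displacements becomes a nuisance parameter, with score proportional to $v^{-j}$. It increases the variance exactly when this score is square integrable, that is, when $j<\alpha/2$. By Stirling's formula, $\Sigma_\infty(\gamma)\asymp|\gamma|^34^{1/|\gamma|}$ as $\gamma\uparrow0$.

One case is left open. If $sb<\beta$, the design is fixed and $e$ is Hölder everywhere, a pilot estimate of $e$ may help, and we do not determine the rate. We also make no claim about performance at moderate sample sizes.

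## 4 Proofs

The letters $C$ and $c$ denote positive constants that may change from line to line. Under (F1), put
$$Z=\frac{e(x)-Y}{w},\qquad\theta^*=\frac{e(x)-Y^*}{w},$$
with $\theta^*=\infty$ if the ball contains no observation. Let $\nu$ be the image, under $u\mapsto(e(x)-e(u))/w$, of the probability measure proportional to $\tau(u)\mathbb I\{u\in B_h\}\mu(du)$. Then $\nu$ is supported in $[-\sigma,\sigma]$, and $Z\ge-\sigma$ when $X\in B_h$. Integrating (F1) gives
$$\Big|\frac nk\,\mathbb P(X\in B_h,Z<v)-\int(v-z)_+^\alpha\,\nu(dz)\Big|\le\eta,\qquad v\le1. \tag{4.1}$$
Consequently,
$$\theta^*\ge-\sigma,\qquad\mathbb P(\theta^*\ge\sigma+t)\le\exp\{-k(t^\alpha-\eta)\},\quad0<t\le1-\sigma. \tag{4.2}$$

**Lemma 4.1** *For $\chi\in C_c^\infty(\mathbb R)$, $\alpha>0$ and $a,z\in\mathbb R$,*
$$\int_0^\infty D^a\chi(z+t)\,\alpha t^{\alpha-1}dt=\Gamma(\alpha+1)D^{a-\alpha}\chi(z). \tag{4.3}$$
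*If $z$ lies strictly to the left of the support of $\chi$ and $t<1$, then*
$$D^t\chi(z)=\frac{-t}{\Gamma(1-t)}\int(v-z)^{-t-1}\chi(v)\,dv. \tag{4.4}$$

*Proof* Fubini's theorem and the Beta integral give (4.3). For (4.4), integrate by parts $l$ times in the definition of $D^t\chi$. □

For $\chi\in C_c^\infty(-1,1)$, define
$$\Psi_\chi(a,\theta)=\Gamma(\alpha+1)\int D^{a-\alpha}\chi(z-\theta)\,\nu(dz),$$
$$\Delta_\chi(a,\theta)=k^{-1}T(a,e(x)-w\theta;\chi)-\Psi_\chi(a,\theta).$$

**Lemma 4.2** *Assume* (F1) *with $\eta\le1$ and $\alpha\le A$. Let $\chi$ vanish on $[1-\theta_0,\infty)$, where $\theta_0>0$, and let $\mathcal R=[0,A]\times[-\theta_0,\theta_0]$. Then*
$$\mathbb E\|\Delta_\chi\|_{C^1(\mathcal R)}\le C(\eta+k^{-1/2}),$$
*where $C$ depends only on $\chi$, $A$ and $\theta_0$.*

*Proof* Let $\psi$ be continuously differentiable and vanish on $[1,\infty)$. When $X\in B_h$,
$$\psi(Z)=-\int_{-1}^1\psi'(v)\mathbb I\{Z<v\}\,dv.$$
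Thus (4.1) implies
$$\Big|\frac nk\mathbb E[\psi(Z)\mathbb I\{X\in B_h\}]-\iint_{t>0}\psi(z+t)\alpha t^{\alpha-1}dt\,\nu(dz)\Big|\le\eta\int_{-1}^1|\psi'|. \tag{4.5}$$
Also by (4.1), the variance of $k^{-1}\sum_i\psi(Z_i)\mathbb I\{X_i\in B_h\}$ is at most $k^{-1}(2^A+1)\sup_{[-1,1]}\psi^2$.

Apply these two bounds to $\psi(v)=D^a\chi(v-\theta)$ and to its partial derivatives in $(a,\theta)$. By (4.3), each partial derivative of $\Delta_\chi$ of order at most three has expected absolute value at most $C(\eta+k^{-1/2})$ at every point of $\mathcal R$. Now apply
$$\sup_{\mathcal R}|f|\le C\iint_{\mathcal R}(|f|+|\partial_af|+|\partial_\theta f|+|\partial_a\partial_\theta f|)$$
to $\Delta_\chi$ and its first derivatives. □

**Lemma 4.3** *Let $\alpha>0$, $1\le J\le\infty$ and $m=\min(J,\lceil\alpha/2\rceil-1)$. Let $S$ be the closure of $\{D^\alpha\chi:\chi\in\Phi_J\}$ for $\|\cdot\|_\alpha$. Then*
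$$S^\perp=\operatorname{span}\{1,v^{-1},\dots,v^{-m}\}.$$
*The projection $g_*$ of $\log$ on $S$ satisfies*
$$\|g_*\|_\alpha^2=\frac1{\alpha^2}\prod_{j=1}^m\Big(\frac j{\alpha-j}\Big)^2=\frac{\alpha^{-4}}{\Sigma_J(-1/\alpha)}.$$

*Proof* Let $g\in S^\perp$. Then $f(v)=g(v)v^{\alpha-1}$ is integrable on $(0,1)$. Write
$$I^af(y)=\frac1{\Gamma(a)}\int_0^y(y-v)^{a-1}f(v)\,dv,$$
and take an integer $l>\alpha$. By Fubini's theorem, $\int\chi^{(l)}I^{l-\alpha}f=0$ for all $\chi\in C_c^\infty(0,1)$. Hence $I^{l-\alpha}f$ is almost everywhere a polynomial of degree less than $l$.

Applying $I^\alpha$ shows that $I^lf$ is a linear combination of $y^{\alpha+i}$, $0\le i<l$. Differentiating $l$ times shows that $g$ is a linear combination of $v^{-j}$, $0\le j<l$. Since $\|g\|_\alpha<\infty$, only the terms with $j<\alpha/2$ can occur. For such $j$, (4.3) gives
$$\langle D^\alpha\chi,v^{-j}\rangle_\alpha=\alpha\Gamma(\alpha-j)(-1)^j\chi^{(j)}(0).$$
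In $\Phi_J$ the derivatives at zero vanish up to order $J$, and finitely many higher ones can be prescribed freely. This identifies $S^\perp$.

We have $\langle v^\lambda,v^{\lambda'}\rangle_\alpha=\alpha/(\alpha+\lambda+\lambda')$. Cauchy's determinant therefore yields the Müntz distance formula [2]:
$$\operatorname{dist}^2(v^\lambda,S^\perp)=\frac{\alpha}{\alpha+2\lambda}\prod_{j=0}^m\Big(\frac{\lambda+j}{\alpha+\lambda-j}\Big)^2,\qquad\lambda>0.$$
Divide by $\lambda^2$ and let $\lambda\downarrow0$. As $1\in S^\perp$ and $(v^\lambda-1)/\lambda\to\log v$ in norm, the limit is $\|g_*\|_\alpha^2$. □

The next lemma shows that a small random shift of the endpoint can imitate a change of index exactly. Let $W$ have distribution function $v^{\alpha_0}$ on $[0,1]$, and let $U$ be an independent uniform variable. For $0\le\omega\le w\le1$ with $w>0$, and $\delta>0$, let $G$ be the law of $W+\omega U^{1/\delta}$. Obtain $\tilde G$ from $G$ by redistributing its mass on $[0,w]$ with density proportional to $v^{\alpha_0+\delta-1}$. For $\delta=0$, let both be the law of $W$. We write $H$ for the Hellinger distance.

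**Lemma 4.4** *For all small $\delta$, the following hold with constants depending only on $\alpha_0$ and $b$.*

(1) *$H^2(G,\tilde G)\le C\delta^2w^{\alpha_0}$, and $\tilde G=G$ if $\omega=w$.*

(2) *There is $\tilde c=w^{-\delta}(1+O(\delta))$ such that*
$$\Big|\frac{\tilde G[0,v]}{\tilde c\,v^{\alpha_0+\delta}}-1\Big|\le C\delta(v/w)^b,\qquad0<v\le1.$$

*Proof* Let $\delta>0$. On $(0,1]$ the density of $G$ is $\alpha_0v^{\alpha_0-1}R(v)$, where
$$R(v)=\int_0^{\min(1,v/\omega)}(1-\omega t/v)^{\alpha_0-1}\,\delta t^{\delta-1}dt.$$
For $v\ge\omega$,
$$|R(v)-1|\le\delta\int_0^1|(1-t)^{\alpha_0-1}-1|\,\frac{dt}t\le C\delta.$$
For $v\le\omega$, a change of variable gives $R(v)=(v/\omega)^\delta R(\omega)$. In particular, $\tilde G=G$ when $\omega=w$.

It also follows that $G[0,v]=v^{\alpha_0}(1+O(\delta))$ for $\omega\le v\le1$. On $(0,w]$, the densities of both $G$ and $\tilde G$ thus have the form
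$$\alpha_0v^{\alpha_0-1}\{1+O(\delta+\delta\log(w/v))\}.$$
Since $(\sqrt t-1)^2\le(t-1)^2$, this proves (1).

For (2), take $\tilde c=G[0,w]/w^{\alpha_0+\delta}$. The ratio equals one for $v\le w$, and equals $(w/v)^\delta(1+O(\delta))$ for $v\ge w$. Finally, $1+\log(v/w)\le C(v/w)^b$ for $v\ge w$. □

**Lemma 4.5** *Let $\mu$ be atomless. Let $F(\cdot|u,z)$ be conditional laws indexed by $z\in[0,1]$, and let $\lambda$ be a probability measure on $[0,1]$. For every $n$ and $\varepsilon>0$ there is a random simple function $z(\cdot)$, with $z(x)=0$, for which the following two laws are within $\varepsilon$ in total variation:*

- *the law of a sample from $F(\cdot|u,z(u))$, averaged over $z(\cdot)$;*
- *the law of a sample from $\int F(\cdot|u,z)\lambda(dz)$.*

*Proof* Partition $\mathcal F$ into finitely many cells of measure at most $\varepsilon/n^2$. Put $z=0$ on the cell containing $x$, and draw independent values from $\lambda$ for the other cells. With probability at least $1-\varepsilon$, the points $x,X_1,\dots,X_n$ lie in distinct cells. Given such covariates, the two laws of the responses coincide. □

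### 4.1 Proof of Theorem 2.1

We may assume that $\eta\le8^{-M}/2$, since otherwise the claim is trivial. By (4.2), $\theta^*\in[-1/8,1/4]$ except on an event of probability at most $\exp(-8^{-M}k/2)\le Ck^{-1/2}$.

Suppose that $\theta^*$ lies in this interval. For $v\in[1/2,3/4]$ and $|z|\le\sigma$, we have $v-z+\theta^*\in[1/4,9/8]$. By (4.4), for $0\le a\le\alpha+1/2$,
$$\Psi_{\chi_0}(a,\theta^*)=(\alpha-a)\,\frac{\Gamma(\alpha+1)}{\Gamma(1+\alpha-a)}\iint(v-z+\theta^*)^{\alpha-a-1}\chi_0(v)\,dv\,\nu(dz).$$
The factor multiplying $\alpha-a$ is at least some $c_0>0$ that depends only on $M$ and $\chi_0$.

Let $\Delta$ be the supremum of $|\Delta_{\chi_0}|$ over $[0,M+1]\times[-1/4,1/4]$. If $\Delta<c_0/2$, then $T(a,Y^*;\chi_0)$ is positive for $0\le a<\alpha-\Delta/c_0$ and nonpositive at $a=\alpha+\Delta/c_0$. Thus $\min\{1,|\hat\alpha-\alpha|\}\le2\Delta/c_0$, whatever the size of $\Delta$. Moreover,
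$$\min\{1,|\hat\gamma-\gamma|\}\le2M^2\min\{1,|\hat\alpha-\alpha|\}.$$
Lemma 4.2 completes the proof. □

### 4.2 Proof of Theorem 2.2

Let $j\ge j_0$ and $u\in B_{h_j}$. By (F3), $|e(u)-e(x)|\le w_j/8$ and $|\alpha(u)-\alpha|\le M2^{-j}$. Take $\tau(u)=c(u)w_j^{\alpha(u)}$. For $0\le v\le9/8$, (F2) gives
$$\Big|\frac{\bar F(e(u)-w_jv|u)}{\tau(u)}-v^\alpha\Big|\le|v^{\alpha(u)}-v^\alpha|+Mv^{\alpha(u)}(w_jv)^b\le C2^{-j}.$$
Since $|\alpha(u)-\alpha|\,|\log w_j|\le C$, assumption (F1) holds with
$$\sigma=1/8,\qquad\eta\le C2^{-j},\qquad k\asymp\bar k_j:=n\rho(h_j)2^{-j\alpha/b}. \tag{4.6}$$

Let $E_j$ be the event that $-w_j/8\le e(x)-Y_j^*\le w_j/4$. By (F2) and the choice of $j_0$,
$$\mathbb P(E_j^c)\le\exp(-c\bar k_j)\le C/\bar k_j.$$
On $E_j$ we have $N_j^-\le N_j\le N_j^+$, where $N_j^-$ and $N_j^+$ count the responses in $B_{h_{j+1}}$ that exceed $e(x)-3w_j/8$ and $e(x)-3w_j/4$, respectively. These variables are binomial. Their means lie in $[\bar k_{j+1}/C_*,\,C_*\bar k_{j+1}]$ for a constant $C_*\ge1$.

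Put $g_j=4^{-j}\bar k_j$, so that $g_{j+1}\le g_j/4$. Let $j_1$ be the last index with $g_j\ge2C_*$, and $j_2$ the last with $g_j\ge1/(2C_*)$. For large $n$, uniformly in $\alpha\le M$,
$$j_0<j_1\le j_2\le j_1+C.$$
As $g_{j_2+1}<1$, definition (2.1) gives $2^{-j_2}\le2\epsilon_n(\alpha)$. Also, $\bar k_j\ge c4^{j_2}$ for all $j\le j_2$.

By Chebyshev's inequality,
$$\mathbb P(N_j^-<4^{j+1})\le C/\bar k_{j+1}\quad(j_0\le j<j_1),\qquad\mathbb P(N_{j_2}^+\ge4^{j_2+1})\le C4^{-j_2}.$$
Hence $j_1\le\hat\jmath\le j_2$, except on an event of probability at most $Cj_24^{-j_2}\le C\epsilon_n(\alpha)$. For each of these boundedly many indices, (4.6) and Theorem 2.1 bound the risk by $C2^{-j}\le C\epsilon_n(\alpha)$. Summing over them proves the theorem. □

### 4.3 Proof of Theorem 2.3

Put $\epsilon=\epsilon_n(\alpha_0)/2$, $w=\epsilon^{1/b}$ and $r=d(x,u)$. For a small constant $c_1\in(0,1)$, choose
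$$(\delta,\omega)=\begin{cases}(c_1(\epsilon-r^\beta)_+,\ 0)&\text{in case (i)},\\ (c_1\epsilon,\ \min(r^s,w))&\text{in cases (ii) and (iii)}.\end{cases}$$
Given $X=u$, let $-Y$ have the law $G$ of Lemma 4.4 under $P_0$, and the law $\tilde G$ under $P_1$.

In every case, $G=\tilde G$ unless $r<\epsilon^\kappa$. Lemma 4.4(1) and (2.1) give
$$nH^2(P_0,P_1)\le Cc_1^2\,n\rho(\epsilon^\kappa)\epsilon^{2+\alpha_0/b}\le Cc_1^2.$$
For small $c_1$, the laws of the two samples are thus within $1/4$ in total variation.

Under $P_1$ we have $e\equiv0$ and $\alpha(u)=\alpha_0+\delta$. Note that $\delta\le c_1w^b$ and $\delta\log w\to0$ uniformly in $u$. By Lemma 4.4(2), $P_1\in\mathcal P(s,\beta,b)$ for small $c_1$ and large $n$. Its value of $\alpha(x)$ is $\alpha_0+c_1\epsilon$.

In case (i), $P_0$ itself belongs to the class, with $e\equiv0$ and $\alpha\equiv\alpha_0$.

In case (ii), apply Lemma 4.5 with $\varepsilon=1/4$, $\lambda$ uniform, and
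$$Y=e(u)-W,\qquad e(u)=-\min(r^s,w)\,z(u)^{1/\delta}. \tag{4.7}$$
Each of these models has exact power tails with exponent $\alpha_0$, and satisfies $|e(u)-e(x)|\le r^s$. A mixture of their sample laws is within $1/4$ of the sample law under $P_0$.

In case (iii), take orthonormal vectors $f_1,\dots,f_{4n^2}$. Let $X=x+Rf_I$, where $R$ has distribution function $\rho$ and $I$ is independent and uniform. Use (4.7) with one independent uniform value of $z$ on each ray. The labels $I_1,\dots,I_n$ are distinct with probability at least $3/4$, so the same conclusion holds.

Along each ray, $e$ is $s$-Hölder with constant one. For $u,u'$ on different rays, at distances $r,r'$ from $x$,
$$|e(u)-e(u')|\le\max(r,r')^s\le\|u-u'\|^s.$$
The formula $\inf_{u'}\{e(u')+\|u-u'\|^s\}$, with $u'$ ranging over the rays, extends $e$ to $\mathcal F$ with the same Hölder constant.

In all three cases, the sample law under $P_1$ is within $1/2$ of a mixture of admissible sample laws with $\alpha=\alpha_0$. The two values of $\gamma$ differ by at least $c\epsilon$. Le Cam's two-point argument [19] gives (2.4). □

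### 4.4 Proofs of Theorem 2.5 and Corollary 2.7

Theorem 2.1 and (4.2) give $\hat\alpha-\alpha=O_{\mathbb P}(k^{-1/2})$ and $\theta^*=o_{\mathbb P}(1)$. Taking $v=1$ in (4.1) shows that $k\le Cn\rho(h)$. For $\chi\in C_c^\infty(-1,1)$, put
$$\Delta_\chi=\Delta_\chi(\alpha,0),\qquad\Lambda(\chi)=-\Gamma(\alpha_0+1)\,\partial_tD^t\chi(0)\big|_{t=0}.$$
Both are linear in $\chi$, and $\Delta_\chi=O_{\mathbb P}(k^{-1/2})$ by Lemma 4.2.

If $\chi(0)=0$, then
$$\Lambda(\chi)=\langle D^{\alpha_0}\chi,\log\rangle_{\alpha_0},\qquad\sqrt k\,\Delta_\chi\xrightarrow{d}N(0,\|D^{\alpha_0}\chi\|_{\alpha_0}^2). \tag{4.8}$$
The identity follows by differentiating (4.3) in $\alpha$ at $z=0$ and $a=\alpha=\alpha_0$. For the limit, apply (4.5) to $D^\alpha\chi$ and to its square. The mean of $\sqrt k\Delta_\chi$ is $O(\sqrt k\,\eta)$. Its variance tends to $\|D^{\alpha_0}\chi\|_{\alpha_0}^2$, because $\Psi_\chi(\alpha,0)\to0$ and $k/n$ is bounded. Its independent summands are $O(k^{-1/2})$, so Lindeberg's theorem applies.

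Let $\theta=o_{\mathbb P}(1)$ be any random sequence, and put $y=e(x)-w\theta$. Lemma 4.2 gives
$$\Delta_\chi(\hat\alpha,\theta)=\Delta_\chi+o_{\mathbb P}(k^{-1/2}),\qquad\partial_a\Delta_\chi(\hat\alpha,\theta)=o_{\mathbb P}(1).$$
Expanding $\Psi_\chi$ in $a$ and using $\sigma\to0$, we obtain
$$k^{-1}T(\hat\alpha,y;\chi)=\Gamma(\alpha+1)\int\chi(z-\theta)\nu(dz)+\Delta_\chi-\Lambda(\chi)(\hat\alpha-\alpha)+o_{\mathbb P}(k^{-1/2}), \tag{4.9}$$
$$k^{-1}\partial_aT(\hat\alpha,y;\chi)=-\Lambda(\chi)+o_{\mathbb P}(1). \tag{4.10}$$

*Part* (i). Take $\chi=\chi_0$ and $\theta=\theta^*$. With probability tending to one, both the left side of (4.9) and the integral vanish. By (4.4), $\Lambda(\chi_0)=\Gamma(\alpha_0+1)\int\chi_0(v)v^{-1}dv>0$. Hence
$$\hat\alpha-\alpha=\Delta_{\chi_0}/\Lambda(\chi_0)+o_{\mathbb P}(k^{-1/2}). \tag{4.11}$$
The claim follows from (4.8) and the delta method.

*The endpoint.* Let $\bar z=\int z\,\nu(dz)=(e(x)-\bar e)/w$. Apply (4.9) with $\theta=\theta^*$ to $\xi_0$ and $\xi_1$. With probability tending to one, the integrals equal $1$ and $\bar z-\theta^*$, respectively. Take the ratio of the two expansions and use (4.11) and $\bar z-\theta^*=o_{\mathbb P}(1)$. This gives
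$$\frac{\bar e-\hat e}{w}=\frac{\Delta_\xi}{\Gamma(\alpha+1)}+o_{\mathbb P}(k^{-1/2}). \tag{4.12}$$
In particular, $\hat\theta=(e(x)-\hat e)/w=O_{\mathbb P}(\sigma+k^{-1/2})$.

*Part* (ii). Take $\chi\in\Phi_J$ and $\theta=\hat\theta$ in (4.9). For $J=\infty$, the integral vanishes with probability tending to one. For finite $J\ge1$, it is
$$O_{\mathbb P}\big((\sigma+k^{-1/2})^{J+1}\big)=o_{\mathbb P}(k^{-1/2}).$$

The minimizer of (2.3) is unique and continuous in $a$. Thus the coefficients of $\hat\chi$ converge in probability to those of $\chi_*=\chi_{\alpha_0,L}$. Apply (4.9) and (4.10) to $\chi_1,\dots,\chi_L$. Provided that $\Lambda(\chi_*)\ne0$, we get
$$\check\alpha-\alpha=\Delta_{\chi_*}/\Lambda(\chi_*)+o_{\mathbb P}(k^{-1/2}).$$
With $\psi_L=D^{\alpha_0}\chi_*$, the limiting variance of $\sqrt k(\check\gamma_{J,L}-\gamma)$ is therefore
$$\Sigma_{J,L}=\gamma_0^4\,\|\psi_L\|_{\alpha_0}^2/\langle\psi_L,\log\rangle_{\alpha_0}^2.$$

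Since the sequence $(\chi_l)$ is dense, the minimum of (2.3) at $a=\alpha_0$ tends to $\|g_*-\log\|_{\alpha_0}^2$ as $L\to\infty$. By Pythagoras' theorem, $\psi_L\to g_*$. Hence $\Lambda(\chi_*)\to\|g_*\|_{\alpha_0}^2>0$, and Lemma 4.3 gives $\Sigma_{J,L}\to\Sigma_J(\gamma_0)$.

*Corollary 2.7.* We have $N/(n\rho(h))=1+O_{\mathbb P}(k^{-1/2})$. Together with (4.9) for $\xi_0$, this gives $\hat\tau/\bar\tau=1+O_{\mathbb P}(k^{-1/2})$. Put $p_n=\varphi_n/\bar\tau\to0$. By the mean value theorem,
$$(\varphi_n/\hat\tau)^{1/\hat\alpha}-p_n^{1/\alpha}=O_{\mathbb P}\big(k^{-1/2}p_n^{1/(2\alpha_0)}|\log p_n|\big)=o_{\mathbb P}(k^{-1/2}).$$
The conclusion follows from (4.12) and (4.8). □

### 4.5 Proof of Theorem 2.6

Write $k=k_n$, and take $m$ and $g_*$ from Lemma 4.3 with $\alpha=\alpha_0$. We construct a one-parameter family whose score tends to $g_*$.

Choose polynomials $\ell_0,\dots,\ell_m$ with $\int_0^1z^i\ell_j(z)\,dz=\mathbb I\{i=j\}$ for $0\le i,j\le m$. By Lemma 4.3, there are constants $c_j$ such that
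$$g_*(v)=\frac1{\alpha_0}+\log v+\sum_{j=0}^mc_j(-1)^j\binom{\alpha_0-1}{j}v^{-j}.$$
Fix $A>0$. For $|t|\le A$, put $a=\alpha_0+tk^{-1/2}$ and
$$\lambda_t(z)=1+tk^{-1/2}\sum_{j=0}^mc_j\sigma^{-j}\ell_j(z),\qquad f_t(v)=\int_0^1a(v-\sigma z)_+^{a-1}\lambda_t(z)\,dz.$$
Here $y_+^{a-1}$ means zero for $y\le0$. Because $\sqrt k\,\sigma^m\to\infty$, we have $\lambda_t\to1$ uniformly on $[0,1]$. The integral of $\lambda_t$ is $\bar\lambda_t=1+tc_0k^{-1/2}$.

For $u\in B_h$ and $z\in[0,1]$, let $-Y/w$ have density $\tau_n\bar\lambda_t\,a(v-\sigma z)_+^{a-1}$ on $(0,1)$, with the remaining mass at the point $2$. Outside $B_h$, use a fixed short-tailed law. For large $n$, every choice $z=z(u)$ with $z(x)=0$ gives a model in $\mathcal Q_n$ with index $-1/a$.

Mix over $z$ with density $\lambda_t/\bar\lambda_t$. In the resulting model $P_t$, the variable $-Y/w$ has density $\tau_nf_t$ on $(0,1)$ when $X\in B_h$. The loss is bounded and $\varepsilon$ in Lemma 4.5 is arbitrary. Hence the supremum of the risk over $\mathcal Q_n$ is at least the risk for estimating $-1/a$ under any $P_t$.

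We now compute the Fisher information of this family. Put
$$Q_a(v)=\int_0^1a(v-\sigma z)_+^{a-1}dz=\frac{v^a-(v-\sigma)_+^a}{\sigma}\asymp\frac{v^a}{\max(v,\sigma)},$$
$$Q_{a,j}(v)=\sigma^{-j}\int_0^1a(v-\sigma z)_+^{a-1}\ell_j(z)\,dz.$$
Then $f_t\asymp Q_a\le Cv^{a-1}$, and $|Q_{a,j}|\le Cv^{-j}Q_a$. For $v\le2\sigma$, the last bound holds because $\ell_j$ is bounded. For $v>2\sigma$, it follows from Taylor's formula and the vanishing moments of $\ell_j$. The same expansion shows that, for fixed $v>0$,
$$Q_{a,j}(v)\to\alpha_0(-1)^j\binom{\alpha_0-1}{j}v^{\alpha_0-1-j}.$$

Next,
$$\sqrt k\,\partial_tf_t(v)=\int_0^1\partial_a\{a(v-\sigma z)_+^{a-1}\}\lambda_t(z)\,dz+\sum_{j=0}^mc_jQ_{a,j}(v).$$
This converges pointwise to $\alpha_0v^{\alpha_0-1}g_*(v)$, while $f_t(v)\to\alpha_0v^{\alpha_0-1}$. The integral is bounded in absolute value by $CQ_{a-\alpha_0/4}\le Cv^{-\alpha_0/4}Q_a$. Therefore
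$$\frac{k(\partial_tf_t)^2}{f_t}\le C(v^{-\alpha_0/2}+v^{-2m})\,v^{a-1}.$$
Since $2m<\alpha_0$, the right side has an integrable bound that is uniform in $|t|\le A$ and in large $n$. By the Cauchy–Schwarz inequality, the atom at $2$ contributes $O(\tau_n)$ to the information. The Fisher information of the sample is thus uniformly bounded, and by dominated convergence
$$I_n(t)=k\int_0^1\frac{(\partial_tf_t)^2}{f_t}\,dv+O(\tau_n)\longrightarrow\|g_*\|_{\alpha_0}^2.$$

Take the prior density $p(t)=A^{-1}\cos^2(\pi t/(2A))$ on $[-A,A]$. The van Trees inequality [7] states that every estimator $\tilde t$ satisfies
$$\int\mathbb E_t(\tilde t-t)^2p(t)\,dt\ge\Big(\int I_n(t)p(t)\,dt+\frac{\pi^2}{A^2}\Big)^{-1}.$$
Given $\tilde\gamma$, project it onto the range of $-1/a$ for $|t|\le A$, and let $\tilde t$ be the corresponding parameter. If $K>4A^2\gamma_0^4$, then, uniformly in $t$,
$$\min\{K,k(\tilde\gamma+1/a)^2\}\ge(1+o(1))\gamma_0^4(\tilde t-t)^2.$$
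The lower limit of the minimax risk is therefore at least $\gamma_0^4/(\|g_*\|_{\alpha_0}^2+\pi^2/A^2)$. Letting $K\to\infty$ and then $A\to\infty$ gives $\Sigma_J(\gamma_0)$, by Lemma 4.3.

For the equality, note that Theorem 2.5(ii) applies along every sequence of models in $\mathcal Q_n$. If $\sqrt k\,\sigma^{J+1}\to0$, the upper limit of the maximal risk of $\check\gamma_{J,L}$ is at most $\Sigma_{J,L}$. If $J\ge\alpha_0/2-1$, then $\Sigma_J(\gamma_0)=\Sigma_\infty(\gamma_0)$, and we use $\check\gamma_{\infty,L}$ instead. Letting $L\to\infty$ completes the proof. □

## References

[1] Bonhomme, S.: Functional differencing. *Econometrica*, **80**, 1337–1385 (2012)

[2] Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities, Springer-Verlag, New York, 1995

[3] Daouia, A., Gardes, L., Girard, S.: On kernel smoothing for extremal quantile regression. *Bernoulli*, **19**, 2557–2589 (2013)

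[4] Drees, H.: Minimax risk bounds in extreme value theory. *Ann. Statist.*, **29**, 266–294 (2001)

[5] Falk, M.: Some best parameter estimates for distributions with finite endpoint. *Statistics*, **27**, 115–125 (1995)

[6] Gardes, L., Girard, S.: Functional kernel estimators of large conditional quantiles. *Electron. J. Stat.*, **6**, 1715–1744 (2012)

[7] Gill, R. D., Levit, B. Y.: Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, **1**, 59–79 (1995)

[8] Goldenshluger, A., Tsybakov, A.: Estimating the endpoint of a distribution in the presence of additive observation errors. *Statist. Probab. Lett.*, **68**, 39–49 (2004)

[9] Hall, P., Nussbaum, M., Stern, S. E.: On the estimation of a support curve of indeterminate sharpness. *J. Multivariate Anal.*, **62**, 204–232 (1997)

[10] Hall, P., Welsh, A. H.: Best attainable rates of convergence for estimates of parameters of regular variation. *Ann. Statist.*, **12**, 1079–1084 (1984)

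[11] He, F. Y., Cheng, Y. B., Tong, T. J.: Nonparametric estimation of extreme conditional quantiles with functional covariate. *Acta Math. Sin. (Engl. Ser.)*, doi:10.1007/s10114-018-7095-9 (2018)

[12] Jirak, M., Meister, A., Reiß, M.: Adaptive function estimation in nonparametric regression with one-sided errors. *Ann. Statist.*, **42**, 1970–2002 (2014)

[13] Li, W. V., Shao, Q. M.: Gaussian processes: inequalities, small ball probabilities and applications. In: Handbook of Statistics, Vol. 19, North-Holland, Amsterdam, 2001, 533–597

[14] Qi, J.: Shape without scale: an identifiability dichotomy for a bounded tail observed through a non-additive measurement kernel. arXiv:2609.27384 (2026)

[15] Samko, S. G., Kilbas, A. A., Marichev, O. I.: Fractional Integrals and Derivatives: Theory and Applications, Gordon and Breach, Yverdon, 1993

[16] Smith, R. L.: Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, **72**, 67–90 (1985)

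[17] Smith, R. L.: Estimating tails of probability distributions. *Ann. Statist.*, **15**, 1174–1207 (1987)

[18] Stupfler, G.: A moment estimator for the conditional extreme-value index. *Electron. J. Stat.*, **7**, 2298–2343 (2013)

[19] Tsybakov, A. B.: Introduction to Nonparametric Estimation, Springer, New York, 2009

[20] Williamson, R. E.: Multiply monotone functions and their Laplace transforms. *Duke Math. J.*, **23**, 189–207 (1956)
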